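# ADAPTATION OF ASP FITS: A PROOF BY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP fit to a balanced complete multi-way layout minimizes estimated risk over a closed class of polytone shrinkage vectors and a finite class of penalty bases. Beran (2005) proved that its loss, risk and estimated risk all approach the smallest risk among the candidate fits. He assumed Gaussian errors, a bounded signal-to-noise ratio, a suitably consistent variance estimator, and $o(q^{1/2})$ bases, where $q$ is the largest number of levels of any factor. This paper proves the whole theorem, under the same assumptions, from the Cauchy–Schwarz inequality and the variance of an average. No covering numbers, chaining or maximal inequalities are needed. The same proof covers independent non-normal errors with mean zero, common variance and bounded fourth moments.

*Key words and phrases*: Polytone shrinkage, estimated risk, penalty basis, moving average, multiparametric asymptotics.

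## 1. Introduction

A complete multi-way layout typically has many unknown means and few observations on each. Shrinkage can then lower risk well below that of least squares. The ASP method (adaptive shrinkage on penalty bases) of Beran (2005) expands the data in an orthonormal product basis and shrinks the coefficients. Both the basis and the shrinkage factors are chosen to minimize estimated risk. Theorem 3.1 of that paper justifies the method asymptotically under a Gaussian model.

The difficulty in that theorem is to control the noise simultaneously over all polytone shrinkage vectors. Beran did this with two results of Beran and Dümbgen (1998): an empirical process inequality stated in terms of a uniform entropy integral, and a bound on that integral for monotone arrays.

When the shrinkage factors are monotone in a single ordering, a shorter route is known. Summation by parts reduces the problem to the largest partial sum of the noise, and a maximal inequality controls that partial sum. See Li (1986) and Xie *et al.* (2012), and see Ma *et al.* (2014) for related oracle bounds. For candidate classes indexed by a few real parameters, Beran (2007) proved adaptation without normality, and Brown *et al.* (2018) treated unbalanced two-way layouts through moments of quadratic forms.

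The proof given here has three steps:

(a) When listed along the longest factor, a polytone vector is almost unchanged by a short moving average.

(b) In an inner product with the noise, the moving average can be transferred from the shrinkage vector to the noise, which it nearly annihilates.

(c) Cauchy–Schwarz then gives an upper bound in which the shrinkage vector no longer appears.

No supremum over shrinkage vectors, and no maximum over partial sums, is left to be estimated. The only probabilistic input is a variance calculation. For this reason normality, which the original proof needs to make the basis coefficients independent, can be replaced by a fourth moment condition on independent errors.

The ingredients have precedents. Averaging over shifts before applying Cauchy–Schwarz is the device behind van der Corput's inequality (Kuipers and Niederreiter (1974), Chapter 1). Step (a) is akin to the approximation of monotone weights by blockwise constant weights in Cavalier and Tsybakov (2001). The expansion of loss and estimated risk into linear forms follows Beran and Dümbgen (1998). The passage from uniform convergence to adaptation is the standard one, also used by Beran (2005). The contribution of this paper is to replace the empirical process theory by Lemma 3.1.

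Section 2 defines the estimators. Section 3 states and proves the theorem. Section 4, on which that proof does not depend, removes normality and compares the finite-sample bounds given by the different methods. The bound obtained here decays more slowly than the entropy bound, but it tends to zero under the same hypotheses.

## 2. Model and candidate estimators

This section recalls the definitions needed from Beran (2005). Products, powers and absolute values of vectors inside $\operatorname{ave}$ are componentwise, and $\operatorname{ave}(x)$ is the mean of the components of $x$. Products and powers are also componentwise when they define a vector.

### 2.1 *Model and penalty bases*

There are $k_0$ factors, and factor $k$ has $p_k$ levels. Put

$$\mathcal I=\prod_{k=1}^{k_0}\{1,\dots,p_k\},\qquad p=\prod_{k=1}^{k_0}p_k,\qquad q=\max_{1\le k\le k_0}p_k .$$

Each component of the mean vector $m=\{m_i:i\in\mathcal I\}$ is observed $j_0$ times. Let $n=j_0p$ and let $X=I_p\otimes(1,\dots,1)'$ be the $n\times p$ incidence matrix. The model is

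$$y=\eta+\epsilon,\qquad \eta=Xm,\qquad \epsilon\sim N(0,\sigma^2I_n). \tag{2.1}$$

An annihilator string $A=(A_1,\dots,A_{k_0})$ consists of matrices $A_k$ with $p_k$ columns that annihilate constant vectors. Let $U_k$ be an orthogonal matrix of eigenvectors of $A_k'A_k$, ordered by increasing eigenvalue, with constant first column. The penalty basis is formed by the columns of

$$V=V_A=j_0^{-1/2}X(U_{k_0}\otimes\cdots\otimes U_1),$$

which are indexed by $\mathcal I$. We use only that $V$ is nonrandom, that $V'V=I_p$, and that $VV'\eta=\eta$.

Write $z=V'y$ and $\xi=V'\eta$, so that $z\sim N(\xi,\sigma^2I_p)$. Both vectors depend on $A$, but $\operatorname{ave}(\xi^2)=p^{-1}|\eta|^2$ does not.

### 2.2 *Polytone shrinkage and ASP estimators*

For $S\subset\{1,\dots,k_0\}$, let $\mathcal I_S$ be the set of $i\in\mathcal I$ such that $\{k:i_k\ge2\}=S$. The *polytone* class $\mathcal F_P$ consists of the vectors $f\in[0,1]^{\mathcal I}$ with $f_{(1,\dots,1)}=1$ that are, on each $\mathcal I_S$, nonincreasing in every subscript $i_k$ with $k\in S$.

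The loss of an estimator $\hat\eta$ is $p^{-1}|\hat\eta-\eta|^2$ and its risk is the expected loss. For the candidate estimator $V\operatorname{diag}\{f\}V'y$, these are

$$L(f,A)=\operatorname{ave}[(fz-\xi)^2],\qquad r(f,A)=\operatorname{ave}[\sigma^2f^2+(1-f)^2\xi^2]. \tag{2.2}$$

Given a variance estimator $\hat\sigma^2$, which may depend on $y$ in any way, the estimated risk is

$$\hat r(f,A)=\operatorname{ave}[\hat\sigma^2f^2+(1-f)^2(z^2-\hat\sigma^2)]. \tag{2.3}$$

Let $\mathcal F$ be a nonempty closed subset of $\mathcal F_P$ and let $\mathcal A$ be a nonempty finite class of annihilator strings. The *ASP estimator* is the candidate indexed by a measurable minimizer $(\hat f,\hat A)$ of $\hat r$ over $\mathcal F\times\mathcal A$. Its loss, its risk, and the oracle risk are

$$L_{ASP}=L(\hat f,\hat A),\qquad R_{ASP}=\mathrm E L_{ASP},\qquad r^*=\min_{f\in\mathcal F,\,A\in\mathcal A}r(f,A).$$

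## 3. Multiparametric asymptotics

### 3.1 *The adaptation theorem*

Apart from its last assertion, the following statement is Theorem 3.1 of Beran (2005). Note that $q^{-1/2}=\min_kp_k^{-1/2}$.

THEOREM 3.1. *Assume model* (2.1), *and let $\mathcal F$ and $\mathcal A$ be as in Subsection* 2.2. *Suppose that, for every $a>0$ and $\sigma^2>0$,*

$$\lim_{p\to\infty}\ \sup_{\operatorname{ave}(\xi^2)\le\sigma^2a}\#(\mathcal A)\,\mathrm E|\hat\sigma^2-\sigma^2|=0,\qquad \lim_{p\to\infty}\#(\mathcal A)\,q^{-1/2}=0. \tag{3.1}$$

*Then the following hold for every $a>0$ and $\sigma^2>0$.*

a) *If $Y$ is either $L$ or $\hat r$, then*

$$\lim_{p\to\infty}\ \sup_{\operatorname{ave}(\xi^2)\le\sigma^2a}\mathrm E\sup_{f\in\mathcal F,\,A\in\mathcal A}|Y(f,A)-r(f,A)|=0. \tag{3.2}$$

b) *The ASP estimator attains the oracle risk:*

$$\lim_{p\to\infty}\ \sup_{\operatorname{ave}(\xi^2)\le\sigma^2a}|R_{ASP}-r^*|=0. \tag{3.3}$$

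c) *If $W$ is either $L_{ASP}$ or $R_{ASP}$, then*

$$\lim_{p\to\infty}\ \sup_{\operatorname{ave}(\xi^2)\le\sigma^2a}\mathrm E|\hat r(\hat f,\hat A)-W|=0. \tag{3.4}$$

*For each $p$, whether or not* (3.1) *holds, the quantities under these three limits are at most $\delta$, $3\delta$ and $4\delta$ respectively, where*

$$\delta=8\sigma^2\big[(1+2a)\,\#(\mathcal A)\,q^{-1/2}\big]^{1/2}+\sup_{\operatorname{ave}(\xi^2)\le\sigma^2a}\mathrm E|\hat\sigma^2-\sigma^2|. \tag{3.5}$$

Since (3.1) forces $\delta\to0$, it is enough to prove the last assertion. A fixed annihilator string is the case $\#(\mathcal A)=1$.

### 3.2 *Moving averages*

List the elements of $\mathcal I$ so that the subscript of a factor with $q$ levels runs fastest. The list then consists of $p/q$ *lines* of length $q$. Along each line that subscript increases and the others are fixed. Join the end of the list to its beginning, number the positions modulo $p$, and let $T$ be the cyclic shift $(Tx)_t=x_{t+1}$. Define

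$$\mathcal G=\{g\in[0,1]^p:\ \operatorname{ave}|Tg-g|\le 2/q\}.$$

The only property of polytone vectors that we need is

$$f\in\mathcal F_P\quad\Longrightarrow\quad f,\ f^2,\ (1-f)^2\in\mathcal G. \tag{3.6}$$

Indeed, all positions of a line after the first lie in the same $\mathcal I_S$, and $f$ is nonincreasing along them. So $f$ can rise only on the steps into and out of the first position of a line. A sequence in $[0,1]$ has total rise at most 1 over two consecutive steps. The total rise of $f$ around the circle is therefore at most $p/q$, and the total fall equals the total rise. Thus $\mathcal F_P\subset\mathcal G$. Now (3.6) follows because $f^2$ and $1-(1-f)^2$ are again polytone, and $\mathcal G$ is invariant under $g\mapsto1-g$.

LEMMA 3.1. *Let $x$ be a random vector in $R^p$ and let $v$ be a fixed vector such that*

$$\mathrm E(c'x)^2\le\sum_t c_t^2v_t\qquad\text{for every } c\in R^p. \tag{3.7}$$

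*This holds, in particular, if the $x_t$ are uncorrelated with mean zero and variances at most $v_t$. Then*

$$\mathrm E\sup_{g\in\mathcal G}[\operatorname{ave}(gx)]^2\le4q^{-1/2}\operatorname{ave}(v). \tag{3.8}$$

PROOF. Let $b=\lceil q^{1/2}\rceil$, so that $b\le p$, and let $M=b^{-1}\sum_{j=0}^{b-1}T^j$. For $g\in\mathcal G$, the triangle inequality gives $\operatorname{ave}|g-T^jg|\le2j/q$. Because $g$ and $Mg$ both lie in $[0,1]^p$,

$$\operatorname{ave}[(g-Mg)^2]\le\operatorname{ave}|g-Mg|\le(b-1)/q\le q^{-1/2}.$$

Write $\operatorname{ave}(gx)=\operatorname{ave}[g\,(M'x)]+\operatorname{ave}[(g-Mg)\,x]$ and apply Cauchy–Schwarz to each term. Since $\operatorname{ave}(g^2)\le1$,

$$[\operatorname{ave}(gx)]^2\le2\operatorname{ave}[(M'x)^2]+2q^{-1/2}\operatorname{ave}(x^2).$$

The right side is free of $g$. By (3.7), $\mathrm Ex_t^2\le v_t$ and $\mathrm E(M'x)_t^2\le b^{-2}\sum_{j=0}^{b-1}v_{t-j}$. The right side thus has expectation at most $2(b^{-1}+q^{-1/2})\operatorname{ave}(v)$, and $b^{-1}\le q^{-1/2}$. $\square$

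### 3.3 *Proof of Theorem 3.1*

*Part a.* Suppose that $\operatorname{ave}(\xi^2)\le\sigma^2a$. For each $A$, put

$$u=z^2-\xi^2-\sigma^2,\qquad w=2\xi(z-\xi).$$

Expanding (2.2) and (2.3) gives

$$\begin{aligned}L(f,A)-r(f,A)&=\operatorname{ave}(f^2u)-\operatorname{ave}(fw),\\ \hat r(f,A)-r(f,A)&=\operatorname{ave}[(1-f)^2u]+(\hat\sigma^2-\sigma^2)\operatorname{ave}(2f-1).\end{aligned} \tag{3.9}$$

Let $Z$ be the supremum of $|\operatorname{ave}(gx)|$ over $g\in\mathcal G$, $A\in\mathcal A$ and $x\in\{u,w\}$. Put $\Delta=2Z+|\hat\sigma^2-\sigma^2|$. By (3.6) and (3.9),

$$|L-r|\le\Delta\quad\text{and}\quad|\hat r-r|\le\Delta\qquad\text{on all of }\mathcal F_P\times\mathcal A. \tag{3.10}$$

The components of $u$ are independent, with mean zero and variances $2\sigma^4+4\sigma^2\xi_t^2$. Those of $w$ are independent, with mean zero and variances $4\sigma^2\xi_t^2$. So both vectors satisfy (3.7) with $v=2\sigma^4+4\sigma^2\xi^2$, and $\operatorname{ave}(v)\le2\sigma^4(1+2a)$. Bound the maximum over the $2\#(\mathcal A)$ choices of $A$ and $x$ by the sum, and apply Lemma 3.1:

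$$(\mathrm EZ)^2\le\mathrm EZ^2\le16\sigma^4(1+2a)\,\#(\mathcal A)\,q^{-1/2}.$$

Hence $\mathrm E\Delta\le\delta$, which together with (3.10) proves part a.

*Parts b and c.* By (3.10), the minima of $\hat r$ and $r$ over $\mathcal F\times\mathcal A$ differ by at most $\Delta$, and $L$ differs from $\hat r$ by at most $2\Delta$ everywhere. Therefore

$$\mathrm E|\hat r(\hat f,\hat A)-r^*|\le\delta,\qquad \mathrm E|\hat r(\hat f,\hat A)-L_{ASP}|\le2\delta.$$

The triangle inequality gives first $|R_{ASP}-r^*|\le\mathrm E|L_{ASP}-r^*|\le3\delta$, and then $\mathrm E|\hat r(\hat f,\hat A)-R_{ASP}|\le4\delta$. $\square$

Because (3.10) holds on all of $\mathcal F_P\times\mathcal A$, the class $\mathcal F$ may vary with $A$, as the penalized least squares class does. Also, (3.5) shows that the factor $\#(\mathcal A)$ in the first condition of (3.1) is unnecessary when one variance estimator serves for all bases.

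If each basis has its own variance estimator $\hat\sigma_A^2$, replace $|\hat\sigma^2-\sigma^2|$ in $\Delta$ and $\delta$ by $\sum_A|\hat\sigma_A^2-\sigma^2|$. Parts a to c then follow, provided (3.1) holds uniformly in $A$.

## 4. Scope of the argument

### 4.1 *Errors that are not normal*

Without normality the components of $z$ are in general dependent. However, Section 3 used their joint distribution only through the risk formula in (2.2) and condition (3.7).

THEOREM 4.1. *In model* (2.1), *replace normality by the assumption that the errors $\epsilon_s$ are independent, with $\mathrm E\epsilon_s=0$, $\mathrm E\epsilon_s^2=\sigma^2$ and $\mathrm E\epsilon_s^4\le\kappa\sigma^4$ for a fixed finite $\kappa$. Then Theorem* 3.1 *holds with its other hypotheses unchanged and with $1+\kappa+4a$ in place of $1+2a$ in* (3.5).

PROOF. The vector $e=z-\xi=V'\epsilon$ has mean zero and covariance matrix $\sigma^2I_p$. So (2.2) remains valid, and $\mathrm E(c'w)^2=4\sigma^2\sum_tc_t^2\xi_t^2$.

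Let $B=V\operatorname{diag}\{c\}V'$, for which $\sum_{s,l}B_{sl}^2=\operatorname{tr}(B^2)=|c|^2$. Then

$$c'(e^2-\sigma^2)=\sum_sB_{ss}(\epsilon_s^2-\sigma^2)+2\sum_{s<l}B_{sl}\epsilon_s\epsilon_l .$$

The summands have mean zero and are uncorrelated. Since necessarily $\kappa\ge1$,

$$\mathrm E[c'(e^2-\sigma^2)]^2\le(\kappa-1)\sigma^4\sum_sB_{ss}^2+2\sigma^4\sum_{s\ne l}B_{sl}^2\le(1+\kappa)\sigma^4|c|^2.$$

As $u=(e^2-\sigma^2)+w$, both $u$ and $w$ satisfy (3.7) with $v=2(1+\kappa)\sigma^4+8\sigma^2\xi^2$. Now $\operatorname{ave}(v)\le2\sigma^4(1+\kappa+4a)$, and the rest of Subsection 3.3 is unchanged. $\square$

### 4.2 *Comparison of finite-sample bounds*

Beran's theorem asserts limits, not rates. Leaving aside the error in $\hat\sigma^2$, the entropy bound in his proof has order $\#(\mathcal A)q^{-1/2}$. The bound (3.5) has the order of its square root, so the two tend to zero together.

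If a faster rate is wanted under normality, the partial sum method described in the Introduction can be applied line by line. Split each line into its first position and the remainder. This gives at most $2p/q$ segments, and every $g\in\mathcal F_P$ is nonincreasing on each of them. Summation by parts bounds $|\sum g_tx_t|$ over a segment by the largest absolute partial sum of $x$ in that segment.

Doob's inequality states that the partial sums $S_1,\dots,S_N$ of independent, centered, square-integrable variables satisfy $\mathrm E\max_jS_j^2\le4\mathrm ES_N^2$. With Cauchy–Schwarz over the segments, it yields

$$\mathrm E\sup_{g\in\mathcal F_P}[\operatorname{ave}(gx)]^2\le8q^{-1}\operatorname{ave}(v)$$

whenever the $x_t$ are independent and centered with variances at most $v_t$. Reading the segments backwards gives the same bound with $1-g$ in place of $g$. Used in Subsection 3.3, these bounds improve the first term of $\delta$ to order $[\#(\mathcal A)/q]^{1/2}$.

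That refinement requires a maximal inequality and independent basis coefficients. Lemma 3.1 requires neither, and it suffices for all of Theorems 3.1 and 4.1.
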